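# Stable uniqueness of block independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study independent component analysis (ICA) when the sources are independent in blocks of unknown number and size. We prove that an accurate fit of the joint density forces recovery of the latent structure. Suppose that every true block is at Hellinger distance at least $\kappa$ from all laws that are Gaussian or linearly decomposable. Then any block ICA model within distance $\epsilon\ll\kappa$ of the truth can only regroup the true blocks, and it recovers their densities and separates them with error of order $\epsilon/\kappa$. This order is optimal. The constants are polynomial in the dimension and depend on nothing else, so no condition on moments, tails, smoothness or the mixing matrices is needed. As a consequence, every posterior contraction rate for the joint density yields the same rate for the sources.

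**Keywords and phrases:** Darmois–Skitovich theorem, Hellinger distance, identifiability, independent subspace analysis, posterior contraction rate.

## 1. Introduction

In independent component analysis (ICA), an observed vector $X\in\mathbb R^d$ is a linear mixture of hidden signals. In the block version, also called multidimensional ICA or independent subspace analysis (Cardoso, 1998), there is an invertible matrix $A$ such that

$$AX=S=(S_1,\dots,S_t),\tag{1}$$

where $S_1,\dots,S_t$ are independent random vectors. The matrix, the number of blocks, their sizes and their laws are all unknown.

The model is useful because this factorization is essentially unique. For scalar sources, uniqueness follows from the Darmois–Skitovich theorem (Comon, 1994). For blocks it was studied by Theis (2004), and Gutch and Theis (2012) proved it for irreducible blocks with finite covariance. These theorems compare two models with exactly the same distribution, whereas statistical theory only provides a model that is close to the truth. For example, Shen, Ning and Yuan (2016) obtained adaptive Hellinger contraction rates for the joint density in Bayesian block ICA. They cautioned that such a result need not give the block structure or the source densities, and left those questions open.

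Quantitative results have mostly concerned scalar sources or approximation by Gaussian laws. Sokol, Maathuis and Falkeborg (2014) study nearly Gaussian sources with a given law. Auddy and Yuan (2023) work under moment and kurtosis conditions, and Jia, Kothari and Vempala (2023) treat uniform sources in total variation. Stable forms of the Darmois–Skitovich theorem and its vector analogue are given by Cuesta (2019) and Mahvari and Kramer (2024), the latter with an application to scalar source separation. Closely related are stability theorems for the entropy power inequality (Eldan and Mikulincer, 2020; El Fartass, Gavalakis and Kontoyiannis, 2026) and for Brascamp–Lieb inequalities (Ammari and Figalli, 2026).

The block problem has two further difficulties. First, a fitted model can go wrong by cutting through a block, and this has nothing to do with Gaussianity. Second, the fitted matrix is arbitrary, so a bound must hold uniformly over it. A nearly correct matrix cannot simply be rounded, because for rough densities an arbitrarily small rotation can cause a large change in Hellinger distance.

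In this paper we prove a stability theorem for the factorization (1) that is uniform over all source densities and all matrices, and linear in the Hellinger error. To our knowledge it is the first such theorem for an unknown block structure. It shows that a good joint fit does give the sources, and that the only possible structural error is to merge true blocks.

Several tools are borrowed. The algebra of two projections is classical (Halmos, 1969). Exchanging parts of independent copies underlies the product test of Harrow and Montanaro (2013). The amplifying polynomial is that of Valiant (1984). Passing from a local to a global estimate along a continuous flow follows Christ (2017) and Dolbeault et al. (2025). Our Lemma 7 is a close relative of recent dimension-free tests for Gaussian quantum states (Briët et al., 2026), and is included with a proof for completeness.

Section 2 describes the setting. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

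## 2. Method

### 2.1. Statistical setting

We write $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. We compare a true and a fitted block ICA density on $\mathbb R^d$,

$$p(x)=|\det A|\prod_{j=1}^t f_j(A_jx),\qquad q(x)=|\det \tilde A|\prod_{i=1}^r g_i(\tilde A_ix).\tag{2}$$

The matrices $A$ and $\tilde A$ are invertible, with row blocks $A_j$ of height $d_j$ and $\tilde A_i$ of height $k_i$. The $f_j$ and $g_i$ are arbitrary probability densities. We let $X\sim p$, $S_j=A_jX$ and $b=\max_j d_j$. For $J\subset\{1,\dots,t\}$, the vector $S_J=(S_j)_{j\in J}$ has density $f_J=\bigotimes_{j\in J}f_j$, and $S_{-J}$ collects the other sources.

### 2.2. Measuring irreducibility

A *projection* is a linear map with $P^2=P$, not necessarily orthogonal. We say that $P$ *splits* a density $f$ if $PZ$ and $(I-P)Z$ are independent for $Z\sim f$. The density is *reducible* if it is split by some $P\ne0,I$. Define

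$$\kappa(f)=\inf\{d_H(f,g):\ g\text{ is reducible or Gaussian}\}.$$

In dimension one this is the distance from the normal family. Our only assumption on the true model is the following.

**(B)** Source densities: $\kappa:=\min_j\kappa(f_j)>0$.

**Lemma 1.** *We have $\kappa(f)>0$ if and only if $f$ is neither reducible nor Gaussian.*

Reducible blocks can always be divided further. Thus (B) only says that (2) is written in its finest form and has no Gaussian source.

## 3. Main results

### 3.1. Identifiability and stability

**Theorem 1.** (Stable uniqueness) *There is an absolute constant $K$ with the following property. Let $p$ and $q$ be as in (2), suppose that (B) holds, and put*

$$\eta=K\,b^{K}\,\frac{d_H(p,q)}{\kappa}.$$

*If $\sqrt d\,\eta\le1$, then there is a partition $J_1,\dots,J_r$ of $\{1,\dots,t\}$ such that the following hold for every $i$.*

*(a) Block structure: $k_i=\sum_{j\in J_i}d_j$, and there are an invertible matrix $M_i$ and a matrix $B_i$ with*

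$$\tilde A_iX=M_i\,(S_{J_i}+B_iS_{-J_i}).$$

*(b) Source densities: for some vector $c_i$, the density $g_i$ is within Hellinger distance $\sqrt{k_i}\,\eta$ of the density of $M_i(S_{J_i}+c_i)$.*

*(c) Separation: the leakage $L_i=B_iS_{-J_i}-c_i$ satisfies*

$$E\,d_H^2\{f_{J_i},\,f_{J_i}(\cdot-L_i)\}\le k_i\eta^2 .$$

Nothing is assumed about $q$ apart from its form. By (a), a well-fitting model has at most $t$ blocks. If it has exactly $t$, they correspond one to one with the true blocks. The matrices $M_i$ express the usual indeterminacy within a block.

Part (c) measures the contamination of a recovered source in that source's own scale, which is why no moments are needed. When moments exist, it gives a bound in matrix norm.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\operatorname{Cov}(S)=I$ and $E\{a^T(S-ES)\}^4\le\beta$ for all unit vectors $a$. If $64\beta k_i\eta^2\le1$, then $\|B_i\|_{\rm op}\le16\sqrt{\beta k_i}\,\eta$.*

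### 3.2. Stability of a single block

Theorem 1 is deduced from a result about one block, in which the ambient dimension plays no role and the other sources are arbitrary. For projections $P$ and $Q$, let $\Lambda(P,Q)$ be the restriction of $PQ$ to the range of $P$. For orthogonal projections, its eigenvalues are the squared cosines of the principal angles between the two ranges.

**Theorem 2.** (One block) *There is an absolute constant $K_0$ with the following property. Let $P$ split a density $p$, let $Q$ split a density $q$, and let $f$ be the density of $PZ$ on the range of $P$, where $Z\sim p$. Put $k=\operatorname{rank}P$, and suppose that $\kappa(f)>0$ and*

$$\eta_0:=K_0k^{K_0}d_H(p,q)/\kappa(f)\le1 .$$

*Then either all eigenvalues of $\Lambda(P,Q)$ are within $\eta_0^2$ of $0$, or all are within $\eta_0^2$ of $1$.*

In this sense an irreducible block lies on one side of every approximate splitting. The proof treats approximate independence as a property of the matrix $\Lambda$. By exchanging parts of independent copies, we may replace $\Lambda$ by certain polynomials in $\Lambda$ at a controlled cost. This drives its spectrum close to $\{0,1\}$. The central step, Lemma 5, then shows that such a matrix can be rounded to an exact projection at the cost of a constant factor, however rough the densities are.

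### 3.3. Posterior contraction rate for the sources

Let $\Pi_n$ be a posterior distribution on models $q$ of the form (2), based on $n$ observations. The density $p$, and with it $d$, $b$ and $\kappa$, may depend on $n$. We use two conditions.

**(C1)** For some $\epsilon_n\ge1/n$, $\Pi_n\{q:d_H(p,q)\le\epsilon_n\}\to1$ in probability.

**(C2)** The sequence $\rho_n\ge\epsilon_n$ satisfies $\sqrt d\,b^K\rho_n/\kappa\to0$.

Merging true blocks does not change the joint density, so no bound on the fit can exclude it. We remove this ambiguity by refining each posterior draw. Among the models (2) within distance $\rho_n$ of $q$, keep those with the most blocks. Let $q^*$ be a measurable choice among them whose distance from $q$ is within $1/n$ of the smallest.

**Corollary 2.** *Under (B), (C1) and (C2), the posterior probability of the following event tends to one in probability.*

*(i) The draw $q$ satisfies (a)–(c) of Theorem 1 with $\eta=Kb^K\epsilon_n/\kappa$.*

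*(ii) Its refinement $q^*$ has exactly $t$ blocks, with the true sizes, and satisfies (a)–(c) with singletons $J_i$ and $\eta=3Kb^K\epsilon_n/\kappa$.*

Condition (C1) is the conclusion of Theorems 1 and 2 of Shen, Ning and Yuan (2016). For their random series prior and $\alpha_j$-smooth sources, $\epsilon_n$ is $\max_j n^{-\alpha_j/(2\alpha_j+d_j)}$ up to logarithmic factors. For a fixed truth we may take $\rho_n=1/\log n$, which requires no knowledge of the smoothness. The block structure is then recovered exactly. The source densities and, by Corollary 1, the unmixing matrix are recovered at the adaptive rate $\epsilon_n$.

Since Theorem 1 is deterministic, it applies equally to frequentist estimators. It also covers misspecification: if the sampling density is only close to $p$, that distance is added to the estimation error.

## 4. Examples

The first example shows that the order $d_H(p,q)/\kappa$ is optimal. Let $\phi$ be the standard normal density. Let $h\ne0$ be smooth, compactly supported and orthogonal to $1,x,x^2$ in $L^2(\phi)$, and put $f=\phi(1+sh)$. Then $\kappa(f)\asymp s$ as $s\downarrow0$. Take $p=f\otimes f$, and let $q$ be its rotation by a small angle $\theta$. The generator $x\partial_y-y\partial_x$ annihilates $\sqrt{\phi\otimes\phi}$, so $d_H(p,q)\lesssim s\theta$. The leakage is $\pm\tan(\theta)S_2$ plus a constant. By inequality (7) below, the left side of (c) is at least of order $\theta^2\gtrsim d_H^2(p,q)/\kappa^2$.

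The second example shows that a threshold of order $\kappa$ is necessary. Suppose that the minimum in (B) is attained by a block of size at least two. In that dimension Gaussian laws are reducible, so the block can be replaced by a reducible one at distance at most $2\kappa$. This gives a model with $t+1$ blocks and $d_H(p,q)\le2\kappa$.

The third example shows that (c) adapts to irregular sources. Let each block be uniform on a disc. This law is irreducible because its support is not a product set. Here $d_H^2\{f,f(\cdot-l)\}\asymp\min(1,|l|)$. For fixed $d$ and a fitted model with $t$ blocks, (c) therefore gives the faster bound $\|B_i\|_{\rm op}\lesssim d_H^2(p,q)$.

## 5. Discussion

We have shown that the factorization of a density into irreducible non-Gaussian blocks is Lipschitz stable in Hellinger distance, with a constant that depends on the sources only through $\kappa$ and their dimensions. We have not optimized the exponent $K$, and we do not know whether the factors $b^K$ and $\sqrt d$ can be removed. The proof uses Lebesgue densities and does not cover singular laws.

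Corollary 2 does not assert that the unrefined posterior prefers the finest partition, which is a question about the prior. It also gives no efficient algorithm for computing the refinement.

## Appendix: Proofs

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Vector spaces are real and finite dimensional. The zero space is allowed, with $L^2(\{0\})=\mathbb R$. The distance $d_H$ is at most $\sqrt2$, is invariant under invertible affine maps, does not increase under Markov kernels, and is subadditive over products.

Let $\Delta_p(P)$ be the Hellinger distance from $p$ to the set of densities split by $P$. Regard $\sqrt p$ as a kernel on $\operatorname{ran}P\times\ker P$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\sum\sigma_m^2=1$. The kernel is nonnegative, so its leading singular vectors $\alpha,\alpha'$ can be chosen nonnegative. Hence

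$$\sqrt p=\sigma_1\,\alpha\otimes\alpha'+F,\qquad F\in\alpha^\perp\otimes\alpha'^\perp,\qquad \Delta_p(P)^2=2-2\sigma_1.\tag{3}$$

Moreover, $\|F\|=(1-\sigma_1^2)^{1/2}$ is the distance from $\sqrt p$ to the kernels of rank at most one.

For projections $P,Q$, put $\Gamma=I-(P-Q)^2$. Direct multiplication shows that $\Gamma$ commutes with $P$ and $Q$, equals $\Lambda(P,Q)$ on $\operatorname{ran}P$, and becomes $I-\Gamma$ when $Q$ is replaced by $I-Q$. It also shows that

$$\Gamma=\{PQ+(I-P)(I-Q)\}\{QP+(I-Q)(I-P)\},\qquad (PQ-QP)^2=-\Gamma(I-\Gamma).$$

The commutator $PQ-QP$ maps each of $\operatorname{ran}P$ and $\ker P$ into the other. By the second identity, every eigenvalue of $\Gamma$ other than $0,1$ is therefore an eigenvalue of $\Lambda(P,Q)$.

Call $(P,Q)$ *aligned* if $Q:\operatorname{ran}P\to\operatorname{ran}Q$ and $I-Q:\ker P\to\ker Q$ are bijections. By the first identity, this holds when $\Gamma$ is invertible.

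Finally, call a $k\times k$ matrix $\Lambda$ *$\epsilon$-admissible* for a density $f$ on $\mathbb R^k$ if some space $V$ carries projections $P,Q$ and densities $p,q$ such that:

- $P$ splits $p$, $Q$ splits $q$, and $d_H(p,q)\le\epsilon$;
- $\operatorname{ran}P=\mathbb R^k$, the law of $PZ$ under $p$ is $f$, and $\Lambda=\Lambda(P,Q)$.

In that case $I-\Lambda$ is also $\epsilon$-admissible. We take $\epsilon>0$ below, since the case $\epsilon=0$ follows by a limit.

*Proof of Lemma 1.* Suppose that reducible densities $f_m$ on $\mathbb R^k$ converge to $f$. There are matrices $U_m,V_m$, each with orthonormal rows and at least one row, and with $k$ rows in total, such that $U_mZ$ and $V_mZ$ are independent under $f_m$. Along a subsequence they converge to $U,V$, and $UZ,VZ$ are independent under $f$. The two row spaces cannot share a vector $a\ne0$, since $a^TZ$ would be independent of itself and hence constant. Thus $f$ is reducible. A density that is a limit of Gaussian densities is Gaussian. This proves that $\kappa(f)=0$ only for reducible or Gaussian $f$, and the converse is immediate. □

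**Lemma 2.** (Copies) *Let $\Lambda$ be $\epsilon$-admissible for $f$, and let $m,N\ge1$ be integers.*

*(a) The matrix $\Lambda^{2m}$ is $4m\epsilon$-admissible for $f$.*

*(b) Let $f_\pm$ be the joint density of $X_\pm=(X\pm X')/\sqrt2$, where $X,X'$ are independent with density $f$. Then $I\oplus T_N(2\Lambda-I)^2$ is $4N\epsilon$-admissible for $f_\pm$, where $T_N$ is the Chebyshev polynomial.*

*Proof.* For a projection $R$, let $\tau_{R,i}$ be the linear involution of $(z_0,z_1,\dots)$ that exchanges $(I-R)z_0$ and $(I-R)z_i$. Let $\bar p$ be a product of copies of $p$. Then $\tau_{P,i}$ preserves $\bar p$. The map $\tau_{Q,i}$ moves $\bar p$ by at most $2d_H(p\otimes p,q\otimes q)\le4\epsilon$, because it preserves $q\otimes q$ on the two coordinates involved.

Let $h$ be a word in these involutions with $m$ letters of type $Q$, and let $\bar P$ split $\bar p$. The image of $\bar p$ under $h$ is within $4m\epsilon$ of $\bar p$ and is split by $h\bar Ph^{-1}$. The associated matrix is $(\bar Ph\bar P)(\bar Ph^{-1}\bar P)$ on $\operatorname{ran}\bar P$.

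For (a), take $2m+1$ copies, $\bar P=P\oplus0\oplus\dots\oplus0$ and $h=\tau_{R_{2m},2m}\cdots\tau_{R_1,1}$, with the $R_i$ alternately $Q$ and $P$. The zeroth components of $h(z,0,\dots,0)$ and $h^{-1}(z,0,\dots,0)$ are $R_{2m}\cdots R_1z$ and $R_1\cdots R_{2m}z$. Both factors therefore equal $\Lambda^m$.

For (b), take two copies, $\bar P=P\oplus P$ and $h=(\tau_{Q,1}\tau_{P,1})^N$. This map fixes $z_0+z_1$ and acts on $z_0-z_1$ by $g^N$, where $g=(2Q-I)(2P-I)$. We have $g+g^{-1}=2(2\Gamma-I)$, and conjugation by $2P-I$ inverts $g$. Hence $Pg^NP=Pg^{-N}P=T_N(2\Lambda-I)$ on $\operatorname{ran}P$. □

For an aligned pair, write $z=x+y$ with $x\in\operatorname{ran}P$ and $y\in\ker P$. Define $u\in\operatorname{ran}P$ and $v\in\ker P$ by $Qu=Qz$ and $(I-Q)v=(I-Q)z$. Then, for some linear maps $B$ and $D$,

$$u=x+By,\qquad v=y+Dx,\qquad \Lambda(P,Q)=(I-BD)^{-1}.\tag{4}$$

The last identity holds because $z=Qx_0$, for $x_0\in\operatorname{ran}P$, has $(u,v)=(x_0,0)$. The map $(x,y)\mapsto(u,v)$ has absolute Jacobian $1/\ell$, where $\ell=|\det\Lambda(P,Q)|$. So if $P$ splits $p$ and $Q$ splits $q$, then

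$$\sqrt p=\psi(x)\chi(y),\qquad\sqrt q=\ell^{-1/2}\omega(u)\nu(v),$$

with four nonnegative unit vectors $\psi,\chi,\omega,\nu$.

Whenever $R$ splits $p$, let $\mathcal E(p,R)\subset L^2(V)$ be the space obtained from $\sqrt p$ by replacing its factor on $\operatorname{ran}R$ by an arbitrary function orthogonal to that factor. For example, $\mathcal E(p,P)=\psi^\perp\otimes\chi$. The *overlap* of two subspaces is the supremum of the inner products of their unit vectors.

**Lemma 3.** (Aligned pairs) *In this situation, let $d_H(p,q)\le\epsilon$ and $\xi^2=\epsilon^2+2(1-\ell)_+$. Then:*

*(a) $\ell^{1/2}\langle\sqrt p,\sqrt q\rangle\le1$;*

*(b) $\int\|\psi-\omega(\cdot+By)\|^2\chi(y)^2dy\le4\xi^2$;*

*(c) the overlap of $\mathcal E(p,P)$ with $\mathcal E(q,I-Q)$, and that of $\mathcal E(p,I-P)$ with $\mathcal E(q,Q)$, are at most $\ell^{-1/2}\xi$.*

*Proof.* Pair the four factors differently, as $F_1=\omega(u)\chi(y)$ and $F_2=\psi(x)\nu(v)$. These are unit vectors, because $(x,y)\mapsto(u,y)$ and $(x,y)\mapsto(x,v)$ preserve Lebesgue measure. Also $F_1F_2=\ell^{1/2}\sqrt{pq}$. Integrating gives (a) and $\|F_1-F_2\|\le\xi$.

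For nonnegative unit vectors $F,G$ with $a=\langle F,G\rangle>0$, Hölder's inequality gives $a\le(\int F^{3/2}G^{1/2})^{2/3}$. Thus the unit vector $(FG/a)^{1/2}$ has inner product at least $a$ with $F$, and so lies within $\|F-G\|$ of $F$. The pairs $(\sqrt p,\sqrt q)$ and $(F_1,F_2)$ produce the same unit vector. Hence $\|\sqrt p-F_1\|\le\epsilon+\xi\le2\xi$, which is (b). If $\langle\sqrt p,\sqrt q\rangle=0$, then (b) is trivial.

For (c), let $\alpha\perp\psi$ and $\alpha'$ be unit vectors. Then

$$\langle\alpha(x)\chi(y),\ \ell^{-1/2}\omega(u)\alpha'(v)\rangle=\ell^{-1/2}\langle\alpha(x)\alpha'(v),\ F_1\rangle .$$

The unit vector $\alpha(x)\alpha'(v)$ is orthogonal to $F_2$, so the right side is at most $\ell^{-1/2}\xi$. The second assertion is symmetric. □

**Lemma 4.** (Spectrum) *Let $\mu=\cos^2\theta$, with $\theta\in\mathbb C$, be an eigenvalue of an $\epsilon$-admissible matrix. If $\epsilon\le1/2$, then $|\mu|\le1+2\epsilon^2$. If $\epsilon\le1/8$, then $|\operatorname{Im}\theta|\le10\epsilon$, and hence $\mu$ is within $C\epsilon$ of $[0,1]$.*

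*Proof.* Suppose that $|\mu|>1$. Take the marginals of $p$ and $q$ under the spectral projection of $\Gamma$ for $\{\mu,\bar\mu\}$. They are split by the restrictions of $P$ and $Q$, which are aligned, and their distance is at most $\epsilon$. The corresponding $\ell$ is a positive integer power of $|\mu|$. Lemma 3(a) gives $|\mu|\le(1-\epsilon^2/2)^{-2}\le1+2\epsilon^2$.

Apply this bound to the matrix of Lemma 2(b), with $N=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. That matrix has the eigenvalue $\cos^2(2N\theta)$. Therefore

$$2N|\operatorname{Im}\theta|\le\sinh(2N|\operatorname{Im}\theta|)\le|\cos2N\theta|\le\sqrt{3/2}.\qquad\square$$

**Lemma 5.** (Rounding) *There is an absolute constant $c_1\in(0,0.01]$ with the following property. Let $\Lambda$ be $\epsilon$-admissible for $f$ on $\mathbb R^k$, with every eigenvalue within $c_1/k$ of $0$ or $1$. If $\Pi$ is its spectral projection for the eigenvalues near $0$, then $\Delta_f(\Pi)\le C\epsilon$.*

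*Proof.* Write $V=V_0\oplus V_1$ for the spectral subspaces of $\Gamma$ near $0$ and near $1$. Both are invariant under $P$ and $Q$. The pair $(P,Q)$ is aligned on $V_1$, and $(P,I-Q)$ is aligned on $V_0$. In both cases $|\ell-1|\le2c_1$. Let $\delta(p)$ be the distance from $\sqrt p$ to the kernels of rank at most one on $V_0\times V_1$.

*Step 1: a local estimate.* We show that there is an absolute $c_0>0$ such that, if $c_1\le c_0^2$, then for any $p$ split by $P$ and any $q$ split by $Q$,

$$d_H(p,q)\le\epsilon\le c_0\quad\text{and}\quad\delta(p)\le c_0\qquad\Longrightarrow\qquad\delta(p)\le2\epsilon.\tag{5}$$

Put $\delta=\delta(p)$. Expand each of the two factors of $\sqrt p$ as in (3), across its $V_0$ and $V_1$ variables. Multiplying the expansions gives densities $p_0$ on $V_0$ and $p_1$ on $V_1$, both split by $P$, such that

$$\sqrt p=\sigma\sqrt{p_0}\otimes\sqrt{p_1}+F,\qquad F=F_P+F_{I-P}+F'.$$

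Here $F_R$ contains the remainder from the factor on $\operatorname{ran}R$ only, and $F'$ is the product of the two remainders. Leading singular values multiply, so $\sigma^2=1-\delta^2$ and each remainder has norm at most $\delta$. Consequently

$$F\in(\sqrt{p_0})^\perp\otimes(\sqrt{p_1})^\perp,\qquad F_R\in\mathcal E(p_0,R)\otimes\mathcal E(p_1,R),$$

with $\|F\|=\delta$, $\|F_R\|\le\delta$ and $\|F'\|\le\delta^2$.

In the same way, $\sqrt q=\sigma'\sqrt{q_0}\otimes\sqrt{q_1}+G_Q+G_{I-Q}+G'$, with $\delta(q)\le\delta+\epsilon$ in place of $\delta$. The triangle inequality gives $d_H(p_0\otimes p_1,q_0\otimes q_1)\le3(\delta+\epsilon)$. The same bound holds for $d_H(p_0,q_0)$ and $d_H(p_1,q_1)$. Since $F$ is orthogonal to $\sqrt{p_0}$ and $\sqrt{p_1}$ in the respective variables,

$$|\langle F,\sqrt{q_0}\otimes\sqrt{q_1}\rangle|\le9\delta(\delta+\epsilon)^2 .$$

The overlap of two tensor products of subspaces is the product of the overlaps. Lemma 3(c) on $V_1$ thus controls $\langle F_P,G_{I-Q}\rangle$ and $\langle F_{I-P},G_Q\rangle$. On $V_0$, where $Q$ and $I-Q$ change roles, it controls $\langle F_P,G_Q\rangle$ and $\langle F_{I-P},G_{I-Q}\rangle$. Each of the four is at most $C\delta(\delta+\epsilon)(\delta+\epsilon+\sqrt{c_1})$ in absolute value. The terms involving $F'$ or $G'$ contribute at most $C\delta(\delta+\epsilon)^2$. Therefore

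$$\delta^2=\langle F,\sqrt p\rangle\le\delta\epsilon+|\langle F,\sqrt q\rangle|\le\delta\epsilon+C\delta(\delta+\epsilon)(\delta+\epsilon+\sqrt{c_1}).$$

For small $c_0$ this gives $\delta\le\epsilon+(\delta+\epsilon)/3$, which proves (5).

*Step 2: two nearby Gaussian noises.* On $V_0$, use the coordinates (4) for the pair $(P,I-Q)$, and set $H(x,y)=(By,Dx)$. Then $H^2=BD\oplus DB$. The eigenvalues of $BD$ are $-\mu/(1-\mu)$, for the eigenvalues $\mu$ of $\Lambda$ near $0$. So the spectral radius of $H$ is less than $a=2\sqrt{c_1/k}$.

Start from an inner product in which the $x$ and $y$ spaces are orthogonal, and replace it by $\sum_{m\ge0}a^{-2m}\langle H^m\cdot,H^m\cdot\rangle$. The two spaces remain orthogonal, and now $\|H\|_{\rm op}\le a$. Since $\operatorname{rank}H\le2k$, the Frobenius norm satisfies $\|H\|_F^2\le8c_1$.

Let $W$ be standard Gaussian on $V_0$ for this inner product, and let $W'=(I+H)^{-1}W$. Then $P$ splits the law of $W$, and $Q$ splits the law of $W'$. Their squared Hellinger distance is at most their Kullback–Leibler divergence. Since $\operatorname{tr}H=0$, that divergence equals

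$$\tfrac12\|H\|_F^2-\log|\det(I-BD)|\le5c_1 .$$

Fix $c_1$ so small that $\sqrt{5c_1}\le c_0/6$.

*Step 3: continuity.* We may assume $\epsilon\le c_0/6$, since otherwise the lemma is trivial. For $s\ge0$, obtain $p_s$ from $p$ by adding independent noise $sW$, and $q_s$ from $q$ by adding $sW'$. These densities are split by $P$ and $Q$, respectively, and $d_H(p_s,q_s)\le c_0/3$ for all $s$. By (5), $\delta(p_s)$ never lies in $(2c_0/3,c_0]$.

The function $s\mapsto\delta(p_s)$ is continuous on $[0,\infty)$, by continuity of translation in $L^1$. It tends to zero as $s\to\infty$. Indeed, for $(Z_0,Z_1)\sim p$, the law of $(Z_0/s+W,Z_1)$ converges in total variation to a product, and rescaling $V_0$ does not affect $\delta$.

It follows that $\delta(p)\le2c_0/3$. Applying (5) to the original pair gives $\delta(p)\le2\epsilon$. Hence $p$ is within $2\sqrt2\,\epsilon$ of a product across $V_0\oplus V_1$, and taking the marginal of $PZ$ completes the proof. □

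**Lemma 6.** (Amplification) *Let $\Lambda$ be $\epsilon$-admissible for $f$ on $\mathbb R^k$. Suppose that it has the eigenvalue $1$ and an eigenvalue with real part at most $2/3$. Then $\Lambda$ has a real spectral projection $\Pi\ne0$ that vanishes on the generalized eigenspace of $1$ and satisfies $\Delta_f(\Pi)\le Ck^C\epsilon$.*

*Proof.* Since $\Delta_f\le\sqrt2$, we may assume that $\epsilon$ is below any prescribed bound of the form $ck^{-C}$. By Lemma 4, each eigenvalue $\mu$ is within $C\epsilon$ of its nearest point $\tilde\mu\in[0,1]$. One of these points is $1$, and one is at most $0.7$.

Let $\varphi(\lambda)=1-(1-\lambda^2)^2$. By Lemma 2(a) and complementation, applying $\varphi$ to an admissible matrix multiplies its error by at most $16$. The map $\varphi$ is increasing on $[0,1]$, and

$$\varphi(\lambda)-\lambda=\lambda(1-\lambda)(\lambda^2+\lambda-1).$$

Its fixed points $0$ and $1$ are attracting, and the fixed point $\lambda_*=(\sqrt5-1)/2$ has $\varphi'(\lambda_*)>1$. Put $s=c_1/(2k)$. For $j=\lceil C\log(1/s)\rceil$, the iterate $\varphi^{\circ j}$ therefore maps $[0,\lambda_*-s]$ into $[0,s]$ and $[\lambda_*+s,1]$ into $[1-s,1]$.

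We first move the spectrum away from $\lambda_*$. Suppose that $1\le m<m'\le k+1$, and that both $\tilde\mu^{2m}$ and $\tilde\mu^{2m'}$ are within $s$ of $\lambda_*$. Both then lie in $[0.6,0.64]$, so their difference is at least $0.6(1-0.64^{1/m})\ge0.2/k>2s$, a contradiction. Each of the $k$ eigenvalues thus excludes at most one exponent. Choose $m\le k+1$ such that $|\tilde\mu^{2m}-\lambda_*|>s$ for all of them.

The matrix $\Lambda'=\varphi^{\circ j}(\Lambda^{2m})$ is admissible with error $16^j\cdot4m\epsilon\le Ck^C\epsilon$. The map $\lambda\mapsto\lambda^{2m}$ is $Cm$-Lipschitz on $\{|\lambda|\le1+1/m\}$, and $\varphi$ is $40$-Lipschitz on $\{|\lambda|\le2\}$. By the smallness of $\epsilon$,

$$|\varphi^{\circ j}(\mu^{2m})-\varphi^{\circ j}(\tilde\mu^{2m})|\le 40^jCm\epsilon\le s .$$

All eigenvalues of $\Lambda'$ are therefore within $c_1/k$ of $\{0,1\}$. The eigenvalue $1$ is fixed, and an eigenvalue with $\tilde\mu\le0.7$ is sent near $0$, because $0.7^2<\lambda_*$. Apply Lemma 5 to $\Lambda'$. □

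**Lemma 7.** (Kac–Bernstein stability) *Suppose that $f_\pm$ is within distance $\epsilon$ of a density under which $X_+$ and $X_-$ are independent. Then $f$ is within distance $C\epsilon$ of a Gaussian density.*

*Proof.* Let $\sigma=\sup_\gamma\langle\sqrt f,\sqrt\gamma\rangle$ over Gaussian densities $\gamma$, and put $\delta=\delta(f)=(1-\sigma^2)^{1/2}$. The supremum is attained, because $\sqrt\gamma\to0$ weakly in $L^2$ as the parameters of $\gamma$ leave compact sets. After an affine change of variables, it is attained at the standard normal density $\Omega^2$.

Write $\sqrt f=\sigma\Omega+\zeta$, so that $\|\zeta\|=\delta$ and $\zeta\perp\Omega$. Stationarity in the mean and covariance shows that $\zeta$ has Hermite components $\zeta_m$ only in degrees $m\ge3$.

Let $R$ be the orthogonal projection onto $\Omega^\perp\otimes\Omega^\perp$ in the coordinates $(x_+,x_-)$. The function $\zeta_m(x)\Omega(x')+\Omega(x)\zeta_m(x')$ has squared norm $2\|\zeta_m\|^2$. By Mehler's formula, its projections onto $L^2\otimes\Omega$ and $\Omega\otimes L^2$ in those coordinates have total squared norm

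$$2^{-m}\{4+(1+(-1)^m)^2\}\|\zeta_m\|^2\le\tfrac12\|\zeta_m\|^2 .$$

Since $R$ preserves total degree, $\|R\sqrt{f_\pm}\|\ge\sigma\sqrt{3/2}\,\delta-\delta^2$.

Let $\alpha\otimes\alpha'$ be the square root of the approximating product density. It lies within $\epsilon+3\delta$ of $\Omega\otimes\Omega$, so $\|R(\alpha\otimes\alpha')\|\le(\epsilon+3\delta)^2$. Combining these bounds, there is an absolute $c_2>0$ such that

$$\epsilon\le c_2\quad\text{and}\quad\delta(f)\le c_2\qquad\Longrightarrow\qquad\delta(f)\le2\epsilon.\tag{6}$$

We may assume $\epsilon\le c_2/3$. The densities $f_s=f*N(0,s^2I)$ satisfy the hypothesis with the same $\epsilon$, since the noises added to $X_+$ and $X_-$ are independent. The function $\delta(f_s)$ is continuous on $[0,\infty)$ and tends to zero. By (6) it avoids $(2\epsilon,c_2]$, so $\delta(f)\le2\epsilon$. □

*Proof of Theorem 2.* Let $\epsilon=d_H(p,q)$, so that $\Lambda=\Lambda(P,Q)$ is $\epsilon$-admissible for $f$. For large $K_0$, the hypothesis implies $\epsilon\le1/8$.

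Let $\mu=\cos^2\theta$ be an eigenvalue. Changing the sign of $\theta$, or adding a multiple of $\pi/2$ to it, alters neither $\operatorname{dist}(\cos^2\theta,\{0,1\})$ nor $\cos^2(2N\theta)$. We may therefore suppose that $\theta_0=\operatorname{Re}\theta\in[0,\pi/4]$. By Lemma 4,

$$\operatorname{dist}(\mu,\{0,1\})\le|\sin\theta|^2\le C(\theta_0^2+\epsilon^2).$$

We claim that $\theta_0\,\kappa(f)\le Ck^C\epsilon$. This is clear if $\theta_0\le C'\epsilon$, where $C'$ is a large absolute constant. Otherwise take $N=\lfloor\pi/(4\theta_0)\rfloor$. Then $2N\theta_0\in[\pi/4,\pi/2]$ and $|\operatorname{Im}2N\theta|\le16/C'$, so $\operatorname{Re}\cos^2(2N\theta)\le2/3$.

Apply Lemma 6 to the matrix $I\oplus T_N(2\Lambda-I)^2$ of Lemma 2(b). We obtain a projection $0\oplus\Pi$, with $\Pi\ne0$, such that

$$\epsilon':=\Delta_{f_\pm}(0\oplus\Pi)\le Ck^C\epsilon/\theta_0 .$$

If $\Pi=I$, Lemma 7 gives $\kappa(f)\le C\epsilon'$.

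Suppose that $\Pi\ne I$, and consider the product density that attains $\epsilon'$. Its factor on $\operatorname{ran}\Pi$ is within $\epsilon'$ of the law of $\Pi X_-$, which is symmetric about zero. That factor is thus within $2\epsilon'$ of its own reflection. It follows that changing the sign of $\Pi X_-$ moves $f_\pm$ by at most $4\epsilon'$.

This sign change exchanges $\Pi X$ and $\Pi X'$. The inner product of $\sqrt f\otimes\sqrt f$ with its image under the exchange is $\sum\sigma_m^4\le\sigma_1$, where the $\sigma_m$ are the singular values of $\sqrt f$ across $\Pi$. By (3),

$$\kappa(f)^2\le\Delta_f(\Pi)^2=2-2\sigma_1\le2-2\sum\sigma_m^4\le16\epsilon'^2 .$$

This proves the claim in both cases.

Every eigenvalue is therefore within $\{Ck^C\epsilon/\kappa(f)\}^2$ of $\{0,1\}$. For large $K_0$, this is at most $c_1\eta_0^2/k$. If eigenvalues occurred near both $0$ and $1$, Lemma 5 would give $\kappa(f)\le C\epsilon$. For large $K_0$, that contradicts $\eta_0\le1$. □

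*Proof of Theorem 1.* By a linear change of variables we may take $A=I$. Let $P_j$ and $Q_i$ be the projections onto the blocks of $p$ and $q$, along the remaining blocks. For index sets $J$ and $U$, the projections $P_J=\sum_{j\in J}P_j$ and $Q_U=\sum_{i\in U}Q_i$ split $p$ and $q$, respectively.

Put $\epsilon=d_H(p,q)$ and $\rho=(K_0b^{K_0}\epsilon/\kappa)^2\ge\epsilon^2$, and take $K=20K_0$. Then $\eta\ge20\sqrt\rho$ and $d\rho\le1/400$.

By Theorem 2, the additive set function $w_j(U)=\operatorname{tr}(P_jQ_U)/d_j$ takes all its values within $\rho$ of $\{0,1\}$, and its total is $1$. Adding indices one at a time shows that some singleton has a value within $\rho$ of $1$. There cannot be two such singletons, because their union would have a value near $2$.

Let $J_i$ be the set of $j$ for which this singleton is $\{i\}$. The integer $k_i=\sum_jd_jw_j(\{i\})$ differs from $\sum_{j\in J_i}d_j$ by at most $d\rho<1$, so the two are equal.

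Fix $i$, and write $P=P_{J_i}$, $Q=Q_i$ and $k=k_i$. The matrix $\Lambda=\Lambda(P,Q)$ has trace at least $k(1-\rho)$. By Lemma 4, its eigenvalues have real parts at most $1+2\rho$. Hence $\sum_\mu(1-\operatorname{Re}\mu)_+\le3k\rho$, and

$$\ell=|\det\Lambda|\ge\prod_\mu\min(1,\operatorname{Re}\mu)\ge1-3k\rho>0 .$$

Since $P$ and $Q$ have equal rank, both $Q:\operatorname{ran}P\to\operatorname{ran}Q$ and $P:\operatorname{ran}Q\to\operatorname{ran}P$ are bijective. The second fact gives $\ker P\cap\operatorname{ran}Q=\{0\}$, so the pair is aligned. In the coordinates (4), $\tilde A_iz=M_iu$, where $M_i$ is the invertible restriction of $\tilde A_i$ to $\operatorname{ran}P$. This proves (a), with $B_i=B$.

In Lemma 3 we have $\psi^2=f_{J_i}$ and $\xi^2\le7k\rho$. By part (b) of that lemma, there is a point $y_0$ such that $c_i=By_0$ satisfies $\|\psi-\omega(\cdot+c_i)\|\le2\xi$. Since $g_i$ is the image of $\omega^2$ under $M_i$, this proves (b). For (c), translation invariance gives

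$$\|\psi-\psi(\cdot-L_i)\|\le\|\psi-\omega(\cdot+c_i)\|+\|\psi-\omega(\cdot+BS_{-J_i})\| .$$

The right side has root mean square at most $4\xi\le\sqrt k\,\eta$. □

*Proof of Corollary 1.* Let $f$ be a density on $\mathbb R$ with variance one, let $g=f(\cdot-l)$, and let $m$ be the midpoint of their means. Applying the Cauchy–Schwarz inequality to $l=\int(x-m)(\sqrt g-\sqrt f)(\sqrt g+\sqrt f)$ gives

$$d_H^2\{f,f(\cdot-l)\}\ge l^2/(4+l^2).\tag{7}$$

For a unit vector $a$, put $w=|B_i^Ta|$ and $Y=a^T(L_i-L_i')$, where $L_i'$ is an independent copy of $L_i$. Project onto $a$ and use (c), (7) and the triangle inequality. This gives $E\{Y^2/(4+Y^2)\}\le4k_i\eta^2$.

Since $EY^2=2w^2$ and $EY^4\le8\beta w^4$, the Paley–Zygmund inequality gives $\Pr(Y^2\ge w^2)\ge1/(8\beta)$. Hence $w^2/(4+w^2)\le32\beta k_i\eta^2\le1/2$, and so $w^2\le256\beta k_i\eta^2$. □

*Proof of Corollary 2.* Work on the event $d_H(p,q)\le\epsilon_n$, with $n$ large. Part (i) follows from Theorem 1. Every model within $\rho_n$ of $q$ is within $2\rho_n$ of $p$, and so has at most $t$ blocks by Theorem 1. The true model is one of these and has $t$ blocks. Thus $q^*$ has $t$ blocks, and $d_H(q,q^*)\le\epsilon_n+1/n$. It follows that $d_H(p,q^*)\le3\epsilon_n$, and Theorem 1 gives (ii). □
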